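# Statistical Distance Reduces to Approximate Inference in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative estimation of the statistical (total variation) distance between two Bayes nets on a common graph was recently reduced to approximate probabilistic inference on that graph, with a stated cost cubic in the number of nodes. We give a structure preserving reduction whose running time and number of queries are nearly linear in the input size. The running time's dependence on the input size is optimal up to logarithmic factors. We also determine how much inference the problem requires: on every graph, estimating statistical distance is equivalent to estimating the marginal of one node *without evidence*. This yields an FPRAS on graphs where approximate inference is NP-hard and, under a standard assumption, a classification of the tractable graph classes of bounded in-degree.

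## 1 Introduction

Two basic tasks for a probabilistic model are to compute the probability of an event and to measure how far the model is from another one. Both are hard to perform exactly, and recent work has begun to relate their approximate versions. This paper asks how efficient a reduction between them can be, and whether it can be reversed.

**Statistical Distance.** For distributions $P,Q$ on a finite set, write

$$d_{\mathrm{TV}}(P,Q):=\frac12\sum_x|P(x)-Q(x)|.$$

Exact computation is #P-complete for product distributions, and multiplicative approximation is NP-hard for Bayes nets (Bhattacharyya et al., 2023). Approximation schemes exist for product distributions and Markov chains (Feng et al., 2023; 2024), Bayes nets of small treewidth (Bhattacharyya et al., 2024), certain spin systems (Feng et al., 2025), and mixtures and structured circuits (Bhattacharyya et al., 2026). Anand et al. (2026) achieved linear time for product distributions.

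**Probabilistic Inference.** An *inference query* specifies a Bayes net and sets $S_1,\dots,S_n$, and asks for $\Pr[X_1\in S_1,\dots,X_n\in S_n]$. It is a *marginal query* if only one variable is constrained. An $\eta$-*approximate* answer is correct within a factor $1+\eta$. Inference is tractable at bounded treewidth (Lauritzen & Spiegelhalter, 1988) and NP-hard to approximate in general (Dagum & Luby, 1993).

**The Remaining Gap and Our Contribution.** Bhattacharyya et al. (2024) reduced distance estimation to exact inference. The manuscript *Approximate Inference Suffices for Statistical Distance Estimation* (henceforth AIS) replaced exact inference by approximate inference. For $n$ nodes and alphabet $[\ell]$, its stated bounds are $O(n^3\ell\varepsilon^{-2}\log\delta^{-1})$ time and $O(n^3\ell^2\varepsilon^{-2}\log\delta^{-1})$ queries, made to a net with $\ell^2$ symbols. AIS presents this as a first step toward deciding whether the two problems reduce to each other.

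Let $N$ be the total number of entries in the conditional probability tables of one net. For bounded in-degree and alphabet, $N=\Theta(n)$.

**Theorem 1.** *The statistical distance between two Bayes nets with alphabet $[\ell]$ over a common DAG $G$ has an FPRAS that uses approximate inference queries to nets over $G$ with $2\ell$ symbols. Its running time and its number of queries are*

$$O\big(N\,\varepsilon^{-2}\log^3(N/\varepsilon)\,\log\delta^{-1}\big).$$

The tables may contain zeros, and the bound depends neither on their entries nor on how small the distance is. Even for product distributions, $\Omega(N)$ entries must be read (Anand et al., 2026, Theorem 5). An oracle that sees only what the algorithm writes does not affect this lower bound.

Our second reduction uses the weakest possible kind of query. For every in-degree, it also saves a factor $n\ell$ in the query bound of AIS.

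**Theorem 2.** *Fix a DAG $G$ and an alphabet $[\ell]$. All nets below are over $G$ and $[\ell]$.*

*(a) Statistical distance has an FPRAS that makes $O(n^2\ell\varepsilon^{-2}\log\delta^{-1})$ approximate marginal queries and runs in time $O(N+n^2\ell\varepsilon^{-2}\log\delta^{-1})$.*

*(b) From a marginal query, one can construct in time $O(N)$ two nets whose statistical distance equals its answer.*

Thus, on any class of DAGs, statistical distance has an FPRAS if and only if marginals do.

**Settings Where Statistical Distance Is Easy but Approximate Inference Is Hard.** The treewidth of a DAG is that of its moral graph, in which each node forms a clique with its parents. Let $\mathrm{An}(v)$ consist of $v$ and its ancestors. The *ancestral treewidth* of $G$ is the largest treewidth of an induced sub-DAG $G[\mathrm{An}(v)]$. It is bounded whenever depth and in-degree are bounded, although treewidth can then be linear in $n$.

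**Corollary 3.**

*(a) For fixed alphabet and treewidth, statistical distance has an FPRAS, using no oracle, with running time $O(n\varepsilon^{-2}\log^4(n/\varepsilon)\log\delta^{-1})$.*

*(b) Let $\mathcal G$ be a recursively enumerable class of DAGs of bounded in-degree, with the alphabet part of the input. If $\mathcal G$ has bounded ancestral treewidth, statistical distance over $\mathcal G$ has an FPRAS. Otherwise it has none, unless all of W[1] has randomized fixed-parameter algorithms.*

*(c) Unless NP = RP, no randomized polynomial-time reduction from approximate inference to distance estimation preserves the DAG.*

*(d) If $P$ and $Q$ are over DAGs with a common topological order, approximate inference in the unmodified net $P$ alone suffices for an FPRAS. In particular, the distance between any product distribution and any Bayes net has an FPRAS.*

To our knowledge, the time bound in (a) was previously attained only for product distributions. Bhattacharyya et al. (2024) proved the last assertion of (d) for the uniform distribution. Theorem 2 and part (c) answer the question of AIS for reductions that preserve the DAG: the converse holds for marginals and, unless NP = RP, fails for general inference.

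### 1.1 PAPER ORGANIZATION

Section 2 fixes notation and reviews the earlier reductions. Section 3 proves Theorem 1, and Section 4 proves Theorem 2 and Corollary 3.

## 2 PRELIMINARIES

Throughout, $\ell\ge2$, $0<\varepsilon\le1$, $0<\delta\le1/2$, $u_+:=\max\{u,0\}$, and $d:=d_{\mathrm{TV}}(P,Q)$.

**Definition 4** (FPRAS). An FPRAS for $d$ returns a number in $[d/(1+\varepsilon),(1+\varepsilon)d]$ with probability at least $1-\delta$, in time polynomial in the input length, $1/\varepsilon$ and $\log\delta^{-1}$.

**Lemma 5** (Chernoff bound). *Let $W$ be a sum of independent random variables with values in $[0,Kd]$. Suppose that $m\ge100K\varepsilon^{-2}\ln(2/\delta)$ and $|\mathbf E[W]/m-d|\le\varepsilon d/4$. Then $W/m\in[d/(1+\varepsilon),(1+\varepsilon)d]$ with probability at least $1-\delta$.*

*Proof.* The case $d=0$ is trivial. Otherwise, the multiplicative Chernoff bound gives

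$$\Pr\big[|W-\mathbf EW|>\tfrac\varepsilon5\mathbf EW\big]\le2\exp\left(-\frac{\varepsilon^2\,\mathbf EW}{75Kd}\right)\le\delta .$$

Outside this event $|W/m-d|\le\varepsilon d/2$, and $1-\varepsilon/2\ge1/(1+\varepsilon)$. $\square$

### 2.1 BAYES NETS

**Definition 6** (Bayes nets). Let $G$ be a DAG on $[n]$, numbered topologically, with parent sets $\Pi(i)$. A Bayes net $P$ over $G$ gives a distribution $P_i(\cdot\mid y)$ on $[\ell]$, called a *row*, for each node $i$ and each $y\in[\ell]^{\Pi(i)}$. It defines $P(x)=\prod_iP_i(x_i\mid x_{\Pi(i)})$.

An *entry* is a triple $e=(i,y,b)$, so there are $N=\sum_i\ell^{|\Pi(i)|+1}$ entries. Put $p_e:=P_i(b\mid y)$ and $q_e:=Q_i(b\mid y)$. When $p_e>0$, put

$$\xi_e:=1-q_e/p_e,\qquad r_e:=\min\{1,|\xi_e|\}.$$

An assignment $x$ with $P(x)>0$ *uses* the entry $(i,x_{\Pi(i)},x_i)$ at node $i$. We write $\xi_i(x)$ and $r_i(x)$ for the values of that entry, and set

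$$R(x):=\sum_ir_i(x),\qquad f(x):=\Big(1-\prod_i(1-\xi_i(x))\Big)_+=\Big(1-\frac{Q(x)}{P(x)}\Big)_+ .$$

Then $d=\mathbf E_P[f]$. For a prefix $\sigma\in[\ell]^j$, we write $P(\sigma)$ and $Q(\sigma)$ for its marginal probabilities.

**Cost Model.** An oracle call costs one step. The query is kept in memory between calls, and we pay for every edit to it. Each constraint set will be an interval of symbols, possibly paired with a set of bits, so it takes constant space. Arithmetic, binary exponents and random draws have unit cost. All numbers computed have polynomial bit length.

We assume that oracle answers are always accurate. For a randomized oracle using fresh coins, replace inaccurate answers by exact ones in the analysis and take a union bound over the calls.

### 2.2 PRIOR WORK ON STATISTICAL DISTANCE ESTIMATION

Following Feng et al. (2023), Bhattacharyya et al. (2024) use importance sampling. They draw $x$ with probability proportional to

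$$P(x)-\prod_i\min\{P_i(x_i\mid x_{\Pi(i)}),\,Q_i(x_i\mid x_{\Pi(i)})\}.$$

This weight dominates $P(x)f(x)$, and its total is at most $2nd$. AIS estimates the total as the probability of a union, in the manner of Karp et al. (1989), and converts counting into sampling as in Jerrum et al. (1986).

**Why the Earlier Reductions Are Superlinear.** This proposal ignores cancellation between nodes, so its total can exceed $d$ by a power of $n$. The sample bound pays for this ratio, and each sample has $n$ coordinates. The variance bound of Anand et al. (2026) avoids the loss, but it needs the conditional distance after any prefix to be at most $d$. That fails for Bayes nets that differ only after a rare prefix.

We shall use the following crude bounds. The second is a variant of the $2nd$ bound above.

**Claim 7.** *For $U\subseteq[n]$, let $f_U:=(1-\prod_{i\in U}(1-\xi_i))_+$. Then $f_U\le R$ and $|f-f_U|\le\sum_{i\notin U}r_i$. Moreover, $\mathbf E_P[R]\le4nd$.*

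*Proof.* For $a,c\ge0$, the number $\min\{1,ac\}$ lies between $\min\{1,a\}$ and $c\min\{1,a\}$. Hence adding $i$ to $U$ changes $f_U\in[0,1]$ by at most $r_i$. Since $f_\emptyset=0$, the first two bounds follow.

For a prefix $\sigma$ of length $i-1$ and the entry $e=(i,\sigma_{\Pi(i)},b)$,

$$P(\sigma)|p_e-q_e|\le|P(\sigma b)-Q(\sigma b)|+q_e|Q(\sigma)-P(\sigma)|.$$

Summing over $\sigma$ and $b$ gives $\mathbf E_P[r_i]\le\mathbf E_P|\xi_i|\le 2d+2d$. $\square$

## 3 FROM STATISTICAL DISTANCE TO INFERENCE IN NEARLY LINEAR TIME

The reduction has three components.

1. **Layers.** We split $f$ into dyadic layers and estimate each separately.
2. **Alarms.** For the layer of height $t$, each node may raise a random alarm. The probability of an alarm is at most about $d/t$, yet the event $f>t$ is rarely missed. Logarithmically many samples conditioned on an alarm therefore suffice.
3. **Locality.** A layer needs only the entries whose magnitude is within a polynomial factor of $t$. Each entry is thus used in logarithmically many layers.

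Fix the parameters

$$\Lambda:=\lceil200\log_2(N/\varepsilon)\rceil,\qquad\theta:=\frac{\varepsilon}{40n^2\Lambda},\qquad J:=1+n\lceil\log_2\ell\rceil,\qquad\eta:=\frac{\varepsilon}{60J}.$$

Note that $\Lambda\ge200$. All queries in this section are $\eta$-approximate.

**Layers.** A *scale* is a number $t\in\{1/2,1/4,\dots\}$. Let $h_t(u):=\min\{(u-t)_+,t\}$. The intervals $(t,2t]$ partition $(0,1]$, so $\sum_th_t(u)=u$ on $[0,1]$, and

$$d=\sum_t\mathbf E_P[h_t(f)].\tag{1}$$

**Alarms.** Fix $t$ and put $\tau:=t/\Lambda$. An entry is *small* if $p_e>0$ and $|\xi_e|\le\tau$, and *large* otherwise. For each row, define the following sums over its small entries:

$$\mu:=\sum p_e\xi_e,\qquad\nu:=\sum p_e|\xi_e|,\qquad v:=\sum p_e\xi_e^2/\tau^2.$$

With the convention $0/0=0$, the alarm probability of an entry in that row is

$$\alpha_t(e):=\begin{cases}\dfrac12\left(\dfrac{\xi_e^2}{\tau^2}+\dfrac{|\mu|}{\nu}\cdot\dfrac{|\xi_e|}{\tau}\right)&\text{if $e$ is small,}\\[2mm]1&\text{if $e$ is large.}\end{cases}$$

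The two terms account for the variance and the drift of the small entries. Since $|\mu|\le\nu$,

$$\alpha_t(e)\le\min\{1,|\xi_e|/\tau\}\ \text{ if }p_e>0,\qquad\sum_{e\text{ small}}p_e\alpha_t(e)=\frac12\Big(v+\frac{|\mu|}\tau\Big).\tag{2}$$

Draw $X\sim P$. Given $X$, each node independently raises an alarm with probability $\alpha_t(e)$, where $e$ is the entry it uses. Let $E_t$ be the event that some node raises an alarm.

**Locality.** An entry is *active* at $t$ if $p_e>0$ and $\theta t\le r_e\le t/\theta$. Each entry is active at no more than

$$2\log_2(1/\theta)+1\le12+2\log_2\Lambda+4\log_2(N/\varepsilon)\le\Lambda$$

scales. Let $I_t$ be the set of nodes with an active entry, and let $T:=\{t:I_t\neq\emptyset\}$. Then

$$|T|\le\sum_t|I_t|\le N\Lambda.\tag{3}$$

Let $f_t(x):=f_U(x)$, where $U$ is the set of nodes at which $x$ uses an active entry. This depends only on the coordinates in $V_t:=\bigcup_{i\in I_t}(\{i\}\cup\Pi(i))$.

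Let $A_t\subseteq E_t$ be the event that an alarm is raised at an active entry, and put $Z_t:=\Pr[A_t]$. When $Z_t>0$, let $\pi_t$ be the law of $X_{V_t}$ given $A_t$. Algorithm 1 estimates

$$D:=\sum_t\mathbf E\big[h_t(f_t(X))\mathbf 1_{A_t}\big]=\sum_{t\in T:\,Z_t>0}Z_t\,\mathbf E_{\pi_t}[h_t(f_t)].$$

The auxiliary net $\mathcal L_t$ is over $G$ and has variables $(X_i,B_i)\in[\ell]\times\{0,1\}$. Suppose the parents of $i$ have symbols $y$, and let $e=(i,y,b)$. Node $i$ outputs $(b,1)$ with probability $p_e\alpha_t(e)$ if $e$ is active, and with probability $0$ otherwise. It outputs $(b,0)$ with the rest of the mass $p_e$. In $\mathcal L_t$, the event $A_t$ says that some $B_i$ equals $1$.

The rows ignore the parents' bits, so each is stored once. Writing out the duplicates would multiply the cost of table edits by at most $2^{\max_i|\Pi(i)|}$ and change nothing else.

---

**Algorithm 1** Estimating $d_{\mathrm{TV}}(P,Q)$.

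**Require:** Bayes nets $P,Q$ over $G$, and parameters $\varepsilon,\delta$.
**Ensure:** A $(1+\varepsilon)$-approximation of $d$, with probability at least $1-\delta$.

1. List the active entries of every $t\in T$.
2. Set $m\leftarrow\lceil5100\Lambda\varepsilon^{-2}\ln(2/\delta)\rceil$ and $W\leftarrow0$.
3. For each $t\in T$:
   - Form $\mathcal L_t$, and compute $\widetilde Z_t$ by Algorithm 2.
   - If $\widetilde Z_t>0$, repeat $m$ times: draw $w$ by Algorithm 3 and add $\widetilde Z_t\,h_t(f_t(w))$ to $W$.
4. Return $W/m$.

---

### 3.1 ESTIMATING NORMALIZATION CONSTANTS

Splitting by the first alarm writes $A_t$ as the disjoint union of the events

$$A_{t,i}:=\{B_i=1,\text{ and }B_j=0\text{ for all }j\in I_t\text{ with }j<i\},\qquad i\in I_t.$$

Each is a single inference query, so no subtraction or sampling is needed.

---

**Algorithm 2** Estimating $Z_t$.

1. For each $i\in I_t$ in increasing order, let $\widetilde z_i$ be the oracle's answer for $A_{t,i}$ in $\mathcal L_t$.
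2. Store these values and return $\widetilde Z_t:=\sum_i\widetilde z_i$.

---

### 3.2 APPROXIMATE SAMPLING

We apply the counting-to-sampling method of Jerrum et al. (1986) to the coordinates in $V_t$ only. The oracle sums out the others.

---

**Algorithm 3** Sampling approximately from $\pi_t$.

1. Choose $i\in I_t$ with probability $\widetilde z_i/\widetilde Z_t$, and let the current event be $A_{t,i}$.
2. For each $j\in V_t$, while the interval allowed for $X_j$ contains more than one symbol:
   - Split the interval into halves, and query the current event restricted to each half.
   - Choose a half with probability proportional to its answer, and restrict the current event to it.
3. Return the resulting assignment $w\in[\ell]^{V_t}$.

---

### 3.3 CORRECTNESS ANALYSIS

The following statement implies Theorem 1. Its proof uses Lemmas 9, 10 and 12, which are established afterwards.

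**Theorem 8** (Main Result). *With probability at least $1-\delta$, Algorithm 1 returns a value in $[d/(1+\varepsilon),(1+\varepsilon)d]$. Its running time and number of queries are $O(N\Lambda^3\varepsilon^{-2}\log\delta^{-1})$.*

*Proof.* Condition on all answers received by Algorithm 2. Then $W$ is a sum of independent nonnegative terms. By Lemmas 9 and 10, a term from scale $t$ is at most

$$t\widetilde Z_t\le(1+\eta)\,t\Pr[E_t]\le51\Lambda d.$$

By Lemma 9, $\mathbf E[W]/m$ is within a factor $(1+\eta)^{2J+1}\le e^{\varepsilon/20}\le1+\varepsilon/10$ of $D$. By Lemma 12, $|D-d|\le\varepsilon d/10$. Hence $|\mathbf E[W]/m-d|\le\varepsilon d/4$, and Lemma 5 applies with $K=51\Lambda$.

It remains to bound the cost.

- There are at most $N\Lambda$ pairs $(e,t)$ with $e$ active at $t$. Listing them and sorting them by $t$ takes time $O(N\Lambda^2)$.
- Sort each row once by $|\xi_e|$, and store prefix sums of $p_e\xi_e$ and $p_e|\xi_e|$. One binary search then gives $\alpha_t(e)$. The total is $O(N\Lambda^2)$.
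- Write down $P$, with all bits equal to $0$, once. Forming $\mathcal L_t$ from this net, and undoing the change, takes $O(1)$ edits per active entry.
- Since $\ell^{|\Pi(i)|+1}\le N$, we have $|V_t|\lceil\log_2\ell\rceil\le2|I_t|\log_2N$. A call to Algorithm 2 or 3 therefore takes $O(|I_t|\log N)$ steps and queries, including setting and resetting the constraints. Evaluating $f_t$ costs no more.

By (3), the total is $O(N\Lambda^2+mN\Lambda\log N)$, as claimed. $\square$

We first analyze the two subroutines.

**Lemma 9.** *The estimate $\widetilde Z_t$ is within a factor $1+\eta$ of $Z_t$. If $Z_t>0$, then given the values $\widetilde z_i$, the output law of Algorithm 3 is pointwise within a factor $(1+\eta)^{2J}$ of $\pi_t$.*

*Proof.* Sums of nonnegative terms preserve multiplicative error, which gives the first assertion.

With exact answers, Algorithm 3 would produce $(i,w)$ with probability $\Pr[A_{t,i},X_{V_t}=w]/Z_t$. It makes at most $J$ choices. Approximate answers change the conditional probability of each choice by a factor of at most $(1+\eta)^2$, and an event of probability zero is never chosen. Multiply these bounds and sum over $i$. $\square$

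The next two lemmas are the core of the argument. They are analogues, for likelihood ratios, of the weak-type and good-$\lambda$ inequalities for martingales (Burkholder, 1973). The second uses the exponential supermartingale method, as in Freedman (1975). Bounding statistical distance through one-step conditional distances goes back to Kabanov et al. (1986). A truncated second moment like $\psi$ below appears in the formula of Avital et al. (2026) for product measures.

**Lemma 10** (Alarms are rare). *For every scale $t$, we have $t\Pr[E_t]\le50\Lambda d$.*

*Proof.* For a row, define

$$\psi:=v+\frac1\tau\sum_{e\text{ large}}|p_e-q_e|.$$

The differences $p_e-q_e$ in a row sum to zero, so $|\mu|\le\sum_{e\text{ large}}|p_e-q_e|$. Also, $p_e\le|p_e-q_e|/\tau$ for large $e$. By (2), a node using this row raises an alarm with probability at most $3\psi/2$. For a prefix $\sigma$ of length less than $n$, let $\psi(\sigma)$ be the value for the row that $\sigma$ selects at the next node.

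Call a prefix $\sigma$ with $P(\sigma)>0$ *balanced* if $|Q(\sigma)-P(\sigma)|\le\tau P(\sigma)$, and *unbalanced* otherwise. The minimal unbalanced prefixes define disjoint events, and each has $P(\sigma)<|P(\sigma)-Q(\sigma)|/\tau$. Their total probability is therefore at most $2d/\tau$. A union bound gives

$$\Pr[E_t]\le\frac{2d}\tau+\frac32\sum_{\sigma\text{ balanced},\ |\sigma|<n}P(\sigma)\psi(\sigma).\tag{4}$$

To bound the sum, we use the Huber function

$$H(z):=\max_{|y|\le1}(yz-\tau y^2)=\begin{cases}z^2/(4\tau)&|z|\le2\tau,\\|z|-\tau&|z|>2\tau.\end{cases}$$

It is convex and continuously differentiable. If $|z|\le\tau$, then $|H'(z)|\le1/2$, and $H''=1/(2\tau)$ on $(z-\tau,z+\tau)$. Integrating twice gives, for all real $u$,

$$H(z+u)-H(z)-H'(z)u\ge\tfrac14\min\{u^2/\tau,|u|\}.\tag{5}$$

For $a,a'\ge0$, let $F(a,a'):=\max_{|y|\le1}\big(y(a'-a)-\tau y^2a\big)$. Then $F(a,a')=aH(a'/a-1)$ for $a>0$, and $F(0,a')=a'$. Also $0\le F(a,a')\le|a-a'|$. As a maximum of linear functions, $F$ is subadditive. Hence

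$$\Delta(\sigma):=\sum_{b\in[\ell]}F(P(\sigma b),Q(\sigma b))-F(P(\sigma),Q(\sigma))\ge0.$$

Since $F(1,1)=0$, telescoping yields

$$\sum_{|\sigma|<n}\Delta(\sigma)=\sum_{x\in[\ell]^n}F(P(x),Q(x))\le2d.\tag{6}$$

Now let $\sigma$ be balanced. Put $L:=Q(\sigma)/P(\sigma)\ge1/2$ and $z:=L-1$. In the next row, put $q^0:=\sum_{p_e=0}q_e$, and note that $\sum_{p_e>0}p_e\xi_e=q^0$. Using this identity and then (5),

$$\begin{aligned}\frac{\Delta(\sigma)}{P(\sigma)}&=\sum_{p_e>0}p_e\big[H(z-L\xi_e)-H(z)+H'(z)L\xi_e\big]+Lq^0\,(1-H'(z))\\&\ge\frac1{16}\sum_{p_e>0}p_e\min\{\xi_e^2/\tau,|\xi_e|\}+\frac{q^0}4\ \ge\ \frac{\tau\psi(\sigma)}{16}.\end{aligned}$$

Together with (4) and (6), this gives $\Pr[E_t]\le2d/\tau+48d/\tau=50\Lambda d/t$. $\square$

**Lemma 11** (Alarms are seldom missed). *For every scale $t$,*

$$\Pr[f(X)>t\text{ and not }E_t]\le4e^{-\Lambda/6}\Pr[E_t].$$

*Proof.* Let $\beta:=1/(6\tau)\ge1$ and $\kappa\in\{\beta,-\beta\}$. On $[-\tau,\tau]$, the function $\phi(z):=(1-z)^\kappa$ is convex. It also satisfies $\phi''\le2\beta^2(1-\tau)^{-3\beta}\le4\beta^2$, by Bernoulli's inequality. Thus

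$$\frac56\le1-\kappa z\le\phi(z)\le1-\kappa z+\frac{z^2}{18\tau^2}.$$

By (2), every row satisfies

$$\sum_{e\text{ small}}p_e(1-\alpha_t(e))\,\phi(\xi_e)\le1+\frac{|\mu|}{6\tau}+\frac v{18}-\frac5{12}\Big(v+\frac{|\mu|}\tau\Big)\le1.\tag{7}$$

Let $L:=Q(X)/P(X)$. Outside $E_t$, all used entries are small, so $L>0$ and $L^\kappa=\prod_i\phi(\xi_i(X))$. Summing out $x_n,\dots,x_1$ in turn and applying (7) gives $\mathbf E[L^\kappa;E_t^c]\le1$, where the expectation is restricted to the event $E_t^c$. Adding the bounds for the two values of $\kappa$, we obtain

$$\mathbf E\big[L^\beta+L^{-\beta}-2\,;\,E_t^c\big]\le2-2\Pr[E_t^c]=2\Pr[E_t].$$

The integrand is nonnegative. If $f(X)>t$, then $L<1-t\le e^{-t}$, so the integrand is at least $e^{\Lambda/6}-2\ge e^{\Lambda/6}/2$. Markov's inequality completes the proof. $\square$

Finally, we bound the bias.

**Lemma 12.** $|D-d|\le\varepsilon d/10$.

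*Proof.* By (1), $|D-d|\le\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\Sigma_1:=\sum_t\mathbf E[h_t(f)\mathbf 1_{E_t^c}],\qquad\Sigma_2:=\sum_t\mathbf E[h_t(f)\mathbf 1_{E_t\setminus A_t}],\qquad\Sigma_3:=\sum_t\mathbf E|h_t(f)-h_t(f_t)|.$$

*Missed alarms.* Suppose $f>t$ and $E_t$ fails. Then every $r_i$ is at most $\tau$, while some $r_i$ exceeds $t/n$ by Claim 7. That entry is active, so only scales in $T$ contribute to $\Sigma_1$. By (3) and Lemmas 10 and 11,

$$\Sigma_1\le N\Lambda\cdot4e^{-\Lambda/6}\cdot50\Lambda d\le\varepsilon d/20.$$

The last step uses $N/\varepsilon\le e^{\Lambda/200}$ and $4000\Lambda^2\le e^{\Lambda/10}$, the latter because $\Lambda\ge200$.

*Inactive alarms.* Let $k_t(x):=|\{i:r_i(x)>t/\theta\}|$. The scales below any $a\ge0$ sum to at most $2a$, so

$$\sum_tt\,k_t(x)\le2\theta R(x).\tag{8}$$

By (2), an entry with $r_e<\theta t$ has alarm probability at most $\theta\Lambda$. Hence $\Pr[E_t\setminus A_t\mid X]\le n\theta\Lambda+k_t(X)$. From (1), (8) and $h_t\le t$, we get

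$$\Sigma_2\le n\theta\Lambda d+2\theta\,\mathbf E[R].$$

*Inactive factors.* By Claim 7, both $h_t(f(x))$ and $h_t(f_t(x))$ vanish when $t\ge R(x)$. The function $h_t$ is 1-Lipschitz with range $[0,t]$, so Claim 7 also gives $|h_t(f)-h_t(f_t)|\le n\theta t+tk_t$. Summing over $t<R(x)$ gives

$$\Sigma_3\le(2n+2)\,\theta\,\mathbf E[R].$$

Since $\mathbf E[R]\le4nd$, we conclude that

$$\Sigma_2+\Sigma_3\le(n\Lambda+24n^2)\theta d\le2n^2\Lambda\theta d=\varepsilon d/20.\qquad\square$$

## 4 FROM STATISTICAL DISTANCE TO MARGINALS AND BACK

Algorithm 1 constrains many nodes at once. To avoid this, we return to a proposal in the style of Karp et al. (1989). We also use the fact that conditioning on a topological prefix is the same as overwriting its tables.

*Proof of Theorem 2.* (a) Put $g(x):=\sum_i\xi_i(x)_+$, $z_i:=\mathbf E_P[(\xi_i)_+]$ and $Z:=\sum_iz_i$. We have

$$f\le1-\prod_i(1-(\xi_i)_+)\le g\le R,$$

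so $d\le Z\le4nd$ by Claim 7. If $Z>0$, the distribution $\pi(x):=P(x)g(x)/Z$ satisfies $d=Z\,\mathbf E_\pi[f/g]$.

Let $\rho_i(y):=\sum_b(P_i(b\mid y)-Q_i(b\mid y))_+\in[0,1]$. For a prefix $\sigma$ of length $j<i$ with $P(\sigma)>0$, define

$$M_i(\sigma):=\mathbf E_P\big[\rho_i(X_{\Pi(i)})\mid X_{\le j}=\sigma\big].$$

For the empty prefix this equals $z_i$. Modify $P$ so that nodes $1,\dots,j$ output $\sigma$ deterministically, and node $i$ outputs $1$ with probability $\rho_i$ and $2$ otherwise. In the modified net, $\Pr[X_i=1]=M_i(\sigma)$. So $M_i(\sigma)$ is one marginal query over $G$ and $[\ell]$.

Consider the following sampler.

1. Choose $i$ with probability proportional to $z_i$.
2. For $j=1,\dots,i-1$, choose $x_j=b$ with probability proportional to $P_j(b\mid x_{\Pi(j)})\,M_i(x_{<j}b)$.
3. Choose $x_i=b$ with probability proportional to $(P_i(b\mid x_{\Pi(i)})-Q_i(b\mid x_{\Pi(i)}))_+$.
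4. Draw the remaining coordinates from the tables of $P$.

The normalizers in Steps 2 and 3 are $M_i(x_{<j})$ and $M_i(x_{<i})$. The probabilities therefore telescope, and $(i,x)$ is produced with probability $P(x)\xi_i(x)_+/Z$. Thus $x\sim\pi$.

Now use answers with accuracy $\eta=\varepsilon/(60n)$. Estimate the $z_i$ once, and let $\widetilde Z$ be the sum of the estimates. If $\widetilde Z=0$, return $0$. Otherwise return the average of $\widetilde Zf(x)/g(x)$ over $m$ samples.

At most $n$ choices per sample use approximate answers. As in Lemma 9, each term therefore has mean within a factor $(1+\eta)^{2n+1}\le1+\varepsilon/10$ of $d$. Each term lies in $[0,5nd]$. By Lemma 5, $m=O(n\varepsilon^{-2}\log\delta^{-1})$ suffices, and there are at most $n+mn\ell$ queries.

For the running time, draw all $m$ indices first and process equal indices together. Replacing and restoring the tables of the nodes $i$ then costs $O(N)$ in total. Fixing node $j$ requires overwriting only the row selected by $x_{<j}$, since its other rows are unreachable. Trying all $\ell$ values thus takes $O(\ell)$ edits, and each sample costs $O(n\ell)$.

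(b) We use the device of altering one output node from the hardness proof of Bhattacharyya et al. (2023). Suppose the query asks for $\Pr[X_i\in S]$ in a net $P'$. Let $P$ and $Q$ agree with $P'$ before node $i$, and let both output $1$ at all later nodes. At node $i$, the net $Q$ always outputs $2$. The net $P$ outputs $1$ with probability $P'_i(S\mid x_{\Pi(i)})$, and $2$ otherwise.

If $x_i=1$ then $Q(x)=0$, and otherwise $P(x)\le Q(x)$. Hence $d=\Pr_P[X_i=1]=\Pr_{P'}[X_i\in S]$. $\square$

*Proof of Corollary 3.* (a) Here $N=O(n)$. For fixed $w$, a graph of treewidth $w$ has a rooted binary tree decomposition with width at most $3w+2$, depth $O(\log n)$ and $O(n)$ bags, computable in linear time (Bodlaender, 1996; Bodlaender & Hagerup, 1998).

Assign each table and each constraint to a bag containing its variables, and store the sum-product messages directed toward the root. The root gives the exact answer to the current query. An edit changes only the messages on one path to the root, and each is recomputed in constant time. (Logarithmic-time updates of this kind go back to Delcher et al., 1996.) So each step of Algorithm 1 can be simulated in time $O(\log n)$.

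(b) The marginal of $v$ depends only on the tables in $\mathrm{An}(v)$. If ancestral treewidth is bounded, the junction tree algorithm answers marginal queries exactly in polynomial time, and Theorem 2(a) gives an FPRAS.

For the converse we use the following theorem of Grohe (2007). Let $\mathcal C$ be a recursively enumerable class of relational structures of bounded arity whose cores have unbounded treewidth. Then deciding whether $\mathbf A\in\mathcal C$ has a homomorphism to a given structure $\mathbf B$ is W[1]-hard, parameterized by the size of $\mathbf A$.

For $G\in\mathcal G$ and a node $v$, let $\mathbf A_{G,v}$ have universe $\mathrm{An}(v)$. For each $i\in\mathrm{An}(v)$, give it a separate relation $\mathsf R_i$ containing only the tuple $(\Pi(i),i)$. The only endomorphism of this structure is the identity, so it is a core. Its Gaifman graph is the moral graph of $G[\mathrm{An}(v)]$. If ancestral treewidth is unbounded, Grohe's theorem applies to these structures.

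Given $(\mathbf A,\mathbf B)$, find $G$ and $v$ with $\mathbf A=\mathbf A_{G,v}$ by enumeration, in time depending only on $\mathbf A$. Build a net over $G$ whose symbols are the elements of $\mathbf B$ together with $\bot$. Each node $i\in\mathrm{An}(v)$ picks an element $b$ of $\mathbf B$ uniformly. It outputs $b$ if no parent is $\bot$ and $(x_{\Pi(i)},b)\in\mathsf R_i^{\mathbf B}$, and it outputs $\bot$ otherwise. All other nodes are constant. Bounded in-degree makes each table polynomial in the size of $\mathbf B$.

The symbol $\bot$ propagates from any ancestor to $v$. So $\Pr[X_v\ne\bot]>0$ exactly when a homomorphism exists. By Theorem 2(b), an FPRAS for statistical distance decides this with bounded error in fixed-parameter time.

(c) Given an undirected graph, create a source for each vertex, uniform on $[3]$. For each edge, create a sink whose parents are its endpoints and which outputs $1$ if they differ and $2$ otherwise. The probability that all sinks output $1$ is positive exactly when the graph is 3-colorable.

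These DAGs have ancestral treewidth at most $2$, so statistical distance over them has an FPRAS by (b). A reduction preserving the DAG would give NP $\subseteq$ BPP, and hence NP = RP.

(d) Regard both nets as nets over the union of their DAGs. This union is acyclic, and each new table is no larger than the product of the sizes of the two old ones. The algorithm of Theorem 2(a) needs only the numbers

$$M_i(\sigma)=\frac1{P(\sigma)}\sum_y\rho_i(y)\,\Pr_P\big[X_{\le|\sigma|}=\sigma,\ X_{\Pi(i)}=y\big].$$

Here $P(\sigma)$ is an explicit product. The sum is a nonnegative combination of polynomially many inference queries to $P$, so it inherits their multiplicative accuracy. Finally, a product distribution admits exact inference and is compatible with every order. $\square$
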